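# What the Broadcasts Give Away: Estimating the Withheld Option under Explore-Based Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a group of bandit learners reveals about the data it withholds. Under explore-based communication, upper confidence bound (UCB) agents send $O(\log T)$ messages in $T$ steps, and only finitely many of them contain a reward of the optimal option. For Gaussian rewards and any communication graph, we prove that the messages nevertheless determine the mean of that option with error of order $\log T/\sqrt T$, and that no estimator does better. The means of the options that the agents do report cannot be estimated faster than $1/\sqrt{\log T}$. We also show that rounding the indices makes the leak arbitrarily slow while keeping regret and communication cost logarithmic.

## 1 Introduction

When communication is expensive, distributed learners must choose which observations to share. Madhushani and Leonard (2020) split full communication into two parts. *Explore-based communication* shares a reward when the chosen option is not the agent's empirically best one, and *exploit-based communication* shares the remaining rewards. They keep only the first part and show that it costs $O(\log T)$ messages.

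This protocol also appears to protect the most valuable data. Consider their example of companies running drug trials. Each company reports results for treatments it considers inferior and keeps results for its preferred treatment to itself. After a finite time, no result for the best treatment is sent again. **How accurately can someone who hears the broadcasts estimate the mean of the best option?**

The broadcasts contain $O(\log T)$ rewards, which suggests an error of order $1/\sqrt{\log T}$ at best. The correct order is $\log T/\sqrt T$. In this sense, the broadcasts are worth $T/\log^2T$ of the withheld rewards.

**Key Contributions.** Our results hold on every communication graph.

- We give an explicit estimator of the optimal mean with error of order $\log T/\sqrt T$. It also reconstructs private data of an individual agent.
- We prove a matching lower bound, including the factor $\log T$.
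- We show that rounding the indices slows the leak below any prescribed rate. On the complete graph, the leading regret constant is unchanged.

**Related Work.** Madhushani and Leonard (2020, 2021) study the cost and regret of explore-based communication, but not what its messages reveal. The closest work is the inverse bandit problem of Guo et al. (2022). They estimate reward gaps from a learner's actions by evaluating its confidence width at a time when it switches options, and we borrow this idea. Their optimal error is about the inverse square root of the number of pulls of the suboptimal option, which is about $1/\sqrt{\log T}$ for a learner with logarithmic regret. Actions alone cannot identify the optimal mean, because adding a constant to all rewards changes no action. To our knowledge, no rate was known when exploratory rewards are also visible.

The idea that timing carries information is familiar from queueing channels (Anantharam and Verdú, 1996) and from level-triggered estimation (Fellouris, 2012), where senders use timing deliberately. Differentially private bandit algorithms (Tossou and Dimitrakakis, 2016) limit what actions reveal about a single reward. Our main target is a population mean.

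## 2 Methodology

### 2.1 Problem Formulation

There are $K$ agents on an undirected graph $G$ and $N\ge2$ options. At step $t$, agent $k$ chooses option $\varphi_t^k$. It observes its own reward and the rewards that its neighbors broadcast.

**Assumption 1.** Rewards are independent, and those of option $i$ have law $\mathcal N(\mu_i,\sigma_i^2)$ with $\sigma_i>0$. There is a unique optimal option, denoted $*$.

**Assumption 2.** Each agent starts with its own independent sample of each option. These samples are not broadcast.

Let $n_i^k(t)$ be the number of times agent $k$ has chosen $i$ by time $t$. Let $\nu_i^k(t)$ and $\widehat\mu_i^k(t)$ be the number and average of its observations of $i$, including the initial one. Fix $\xi>1$ and put $c=2(\xi+1)$. For $i\ne *$, write
$$\Delta_i=\mu_*-\mu_i,\qquad \theta_i(t)=c\sigma_i^2\log t/\Delta_i^2 .$$
The next two rules are those of Madhushani and Leonard (2020).

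**Definition 1 (Sampling Rule).** The choice $\varphi_{t+1}^k$ maximizes
$$Q_i^k(t)=\widehat\mu_i^k(t)+\sigma_i\sqrt{c\log t/\nu_i^k(t)} .$$
We set $\log0=0$ and break ties by the larger estimate, then by a fixed order.

**Definition 2 (Communication Rule).** Agent $k$ broadcasts its choice and reward at step $t+1$ if and only if $\varphi_{t+1}^k\ne\arg\max_i\widehat\mu_i^k(t)$.

The *transcript* $H_T$ lists the step, sender, option and reward of each broadcast up to step $T$. Its length is the communication cost $L(T)$.

**Assumption 3.** A listener knows $G$, $\xi$, the variances and the rules, and observes only $H_T$.

We fix $G$, $N$, $\xi$ and the variances, and let $T\to\infty$. We write $O_P$ for boundedness in probability and "w.h.p." for "with probability tending to one". Both are uniform over compact sets of mean vectors with a unique maximum. Constants $C$ may depend on the compact set.

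### 2.2 Our Algorithm

**Definition 3 (Onset).** A step is *silent* if nobody broadcasts. Time $t$ is an *onset* of the pair $(k,i)$ if step $t$ is silent and agent $k$ broadcasts option $i$ at step $t+1$.

At a late onset, $Q_i^k$ has just overtaken $Q_*^k$, so the two indices are almost equal. The listener knows the number $B(t)$ and the sum $S(t)$ of the rewards of $i$ broadcast by $k$ and its neighbors up to step $t$. It does not know the number $h\ge1$ or the sum $b$ of the rewards of $i$ that $k$ kept private. For a trial value $h'$, it can compute
$$F_{h'}(t)=S(t)+\sigma_i\sqrt{c\,(B(t)+h')\log t}-(B(t)+h')\,\sigma_*\sqrt{c\log t/t},$$
$$s_{h'}(t,t')=\frac{F_{h'}(t')-F_{h'}(t)}{B(t')-B(t)} .$$
We will show that at onsets the points $(B(t),F_h(t))$ lie almost on a line of slope $\mu_*$.

**Definition 4 (Estimation Rule).**

1. Take $*$ to be the unique option not broadcast during $(\sqrt T,T]$.
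2. Among triples of onsets $t_1<t_2<t_3<T$ of a common pair $(k,i)$, select one with the largest $t_1$.
3. Let $\tilde h$ minimize $|s_{h'}(t_1,t_2)-s_{h'}(t_2,t_3)|$ over integers $1\le h'\le\log T$.
4. Output $\tilde\mu=s_{\tilde h}(t_2,t_3)$ and $\tilde b=(B(t_3)+\tilde h)\tilde\mu-F_{\tilde h}(t_3)$.

If a step cannot be carried out, output zeros.

The agents can defend themselves with the following rule.

**Definition 5 (Rounded Sampling Rule).** Given a mesh $q_t\downarrow0$, apply Definition 1 after rounding every $Q_i^k(t)$ up to a multiple of $q_t$.

## 3 Results

**Reconstruction.** Almost surely, only finitely many rewards of the optimal option are ever broadcast (Lemma 1). Its mean is still revealed at a polynomial rate.

**Theorem 1.** *Under Definitions 1 and 2, the estimation rule has $\tilde h=h$ w.h.p., and*
$$\tilde\mu-\mu_*=O_P\!\left(\frac{\log T}{\sqrt T}\right),\qquad \tilde b-b=O_P\!\left(\frac{\log^2T}{\sqrt T}\right).$$

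When $h=1$, the listener thus recovers a single reward that was never transmitted.

**Exact Rate.** Let $d_T(\mu,\mu')$ be the total variation distance between the laws of $H_T$ under two mean vectors. Let $\mathbf e_i$ be the $i$th unit vector.

**Theorem 2.** *Under Definitions 1 and 2, for every $\mu$ and every sequence $\delta_T\to0$,*
$$d_T(\mu,\mu+\delta_T\mathbf e_*)\to\begin{cases}0&\text{if }|\delta_T|\sqrt T/\log T\to0,\\[2pt] 1&\text{if }|\delta_T|\sqrt T/\log T\to\infty.\end{cases}$$
*For $i\ne *$, we have $d_T(\mu,\mu+\delta_T\mathbf e_i)\to0$ whenever $\delta_T\sqrt{\log T}\to0$.*

Hence no estimator of $\mu_*$ improves on the rate in Theorem 1 uniformly on a neighborhood of any instance. The option that the agents stop reporting is the only one whose mean the listener learns at a polynomial rate.

The factor $\log T$ comes from the finitely many private rewards of suboptimal options. If $h$ and $b$ were public, equation (3) below would give error $O_P(T^{-1/2})$ from one onset. This is the order obtained from all $KT$ rewards. With $b$ unknown, a change in $\mu_*$ can be almost cancelled by a change in $b/\nu_i^k(t)$. The listener can separate the two only because $\nu_i^k(t)$ varies, and between the last onsets it varies by a fraction of order $1/\log T$.

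**Limiting the Leak.** The polynomial rate is not forced by the communication rule.

**Theorem 3.** *For every sequence $\delta_T\to0$, there is a mesh for which Definitions 2 and 5 give the following.*

*(a) $\mathbb E\,n_i^k(T)\le(1+o(1))\theta_i(T)$ for $i\neq *$, and $\mathbb E\,L(T)=O(\log T)$. On the complete graph, $\sum_kn_i^k(T)/\theta_i(T)\to1$ almost surely and in mean, as it does without rounding.*

*(b) $d_T(\mu,\mu+\delta_T\mathbf e_*)\to0$ whenever $\mu_*$ lies outside a fixed Lebesgue null set.*

Some leak must remain as long as the number of broadcasts of option $i$ is asymptotic to $\theta_i(T)$. In the limit, their number identifies $\Delta_i$ and their average identifies $\mu_i$.

The proofs are in Appendices A–D.

## 4 Discussion and Conclusion

Explore-based communication reduces the number of messages from order $T$ to order $\log T$. For a listener estimating the optimal mean, this increases the error by a factor of order only $\log T$. Agents who want to hide that mean must also coarsen the decision of when to explore.

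Our results are asymptotic in $T$, and we have not tracked how the constants depend on the group size or the gaps. The lower bound uses small continuous changes to private rewards, so the rate may differ for discrete rewards. The corresponding question for exploit-based communication, where the listener sees when an agent falls silent, is a natural next step.

## A Times of Exploration

Run the process forever. List agent $k$'s observations of option $i$ in order, ordering those within a step by sender. Pad the list with fresh samples if it is finite. Choices and broadcasts are decided before the rewards are drawn, so each list is i.i.d. Lists for different options are independent, even if they belong to different agents.

Let $m_i^k(\nu)$ be the average of the first $\nu$ entries, and put
$$\Gamma=\sup_{k,i,\nu}\ \nu^{0.4}\,|m_i^k(\nu)-\mu_i| .$$
A Gaussian union bound shows that every moment of $\Gamma$ is bounded uniformly in $\mu$.

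**Lemma 1.** *Under either sampling rule, there is $t_0=O_P(1)$ such that the following hold for all $t\ge t_0$, all $k$ and all $i\ne *$. The time $t_0$ and the $o(1)$ terms depend on the rewards only through $\Gamma$.*

*(a) $\widehat\mu_*^k(t)-\widehat\mu_i^k(t)\ge\Delta_i/2$. Thus a choice at step $t+1$ is broadcast exactly when it is suboptimal.*

*(b) $\nu_i^k(t)\ge(1-o(1))\theta_i(t)$ and $n_i^k(t)\le(1+o(1))\theta_i(t)$. If $\varphi_{t+1}^k=i$, then $\nu_i^k(t)\le(1+o(1))\theta_i(t)$.*

*(c) Each of $\nu_i^k(t)$, $|\nu_*^k(t)-t|$ and $L(t)$ is at most $C\log t$. Also $|Q_*^k(t)-\mu_*|\le t^{-1/3}$.*

**Proof of Lemma 1.** For large $t$, agent $k$ chooses some option at least $t/(3N)$ times during $(t/2,t]$. Let $s+1$ be the last of these steps. The chosen index at time $s$ is at most $\mu_*+o(1)$, so the same holds for every index. For every option $j$, with $\Delta_*=0$, this gives
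$$\sigma_j\sqrt{c\log s/\nu_j^k(s)}\le\Delta_j+\Gamma\,\nu_j^k(s)^{-0.4}+o(1).$$
It follows first that all counts diverge, and then that $\nu_i^k(t)\ge(1-o(1))\theta_i(t)$. All estimates therefore converge, which proves (a).

Choosing $i$ at step $t+1$ requires $Q_i^k(t)\ge\mu_*-o(1)$, and hence $\nu_i^k(t)\le(1+o(1))\theta_i(t)$. Applying this to the agent's last choice of $i$ bounds $n_i^k$ and proves (b). The three counting bounds in (c) follow from (a) and (b) after increasing $t_0$. The bound on $Q_*^k$ follows from the definition of $\Gamma$. ∎

Until Appendix D, the agents use Definition 1. For $i\ne *$, call $\nu$ *typical* if $|m_i^k(\nu)-\mu_i|\le\Delta_i/10$. Every $\nu\ge C\Gamma^{5/2}$ is typical. Define the *due time*
$$u_i^k(\nu)=\frac{\nu\,(\mu_*-m_i^k(\nu))^2}{c\sigma_i^2}.$$
For $t\ge t_0$, after increasing $t_0$, the count $\nu=\nu_i^k(t)$ is typical. With $u=u_i^k(\nu)$, we then have
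$$Q_i^k(t)-\mu_*=\sigma_i\sqrt{c/\nu}\,\big(\sqrt{\log t}-\sqrt u\big).$$
The modulus of this expression is at least $|\log t-u|/(C\log t)$. By Lemma 1(c), and increasing $t_0$ once more,
$$|\log t-u|>t^{-0.3}\ \Longrightarrow\ \operatorname{sign}(\log t-u)\,\big(Q_i^k(t)-Q_*^k(t)\big)\ge t^{-1/3}.\tag{1}$$

Fix an agent. Let $\mathcal P$ be the set of pairs $p=(i,\nu)$ with $i\ne *$, $\nu$ typical and due time $u_p\ge1$. Put $x_p=|\log T-u_p|$.

**Lemma 2.**

*(a) For every Borel set $J$, $\ \mathbb E\,\#\{p\in\mathcal P:u_p\in J\}\le C|J|$.*

*(b) For all $y$ and $\ell\ge1$, the probability that some $p=(i,\nu)$ and $p'=(i,\nu+r)$ in $\mathcal P$, with $1\le r\le K$, satisfy $u_p\le y$ and $u_{p'}\ge y+\ell$ is at most $C/\ell$.*

*(c) There is $1\le\Xi=O_P(1)$ such that all distinct $p=(i,\nu)$ and $p'=(i',\nu')$ in $\mathcal P$ satisfy*
$$|u_p-u_{p'}|\ge\Xi^{-1}e^{-x_p/20}.$$
*If also $i=i'$ and $x_{p'}\le x_p+2$, then $|\nu-\nu'|\le\Xi e^{x_p/20}$.*

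**Proof of Lemma 2.** Fix $i$ and drop it from the notation. The process $W_\nu=\nu(\mu_*-m(\nu))/(\sigma\sqrt c)$ is a Gaussian random walk with drift $d=\Delta/(\sigma\sqrt c)$ and step variance $1/c$. We have $u(\nu)=W_\nu^2/\nu$, and $\nu$ is typical exactly when $\rho_\nu=W_\nu/\nu\in[0.9d,1.1d]$.

On the event that $\nu$ is typical, $u(\nu)$ has density at most $Cy^{-1/2}\exp(-c(\sqrt y-d\sqrt\nu)^2/2)$ at $y$. The exponentials sum over $\nu$ to at most $C(1+\sqrt y)$. This proves (a).

Next suppose that $\nu$ and $\nu+r$ are typical. Put $D=W_{\nu+r}-W_\nu$ and $s=u(\nu+r)-u(\nu)$. The inequality $w^2/n\ge2\rho w-\rho^2n$ gives
$$2\rho_\nu D-\rho_\nu^2r\le s\le2\rho_{\nu+r}D .$$
Given the first $\nu$ observations, $D$ has law $\mathcal N(dr,r/c)$. By (a) and the upper bound on $s$, the probability in (b) is at most
$$C\sum_{r\le K}\int_0^\infty\mathbb P(2.2d\,|D|\ge\ell+z)\,dz\le C/\ell .$$

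For (c), let $f_r$ be the conditional density of $s$, restricted to the event that $\nu+r$ is typical. On this event $ds/dD=2\rho_{\nu+r}\ge1.8d$, and the lower bound on $s$ gives $D\le0.55dr+|s|/d$. Consequently
$$f_r(s)\le C\quad\text{always},\qquad f_r(s)\le Ce^{-r/C}\quad\text{if }r\ge C|s|.\tag{2}$$

Take an integer $x\ge0$ and $w\le1$. The expected number of distinct $p,p'$ with $x_p\in[x,x+1)$ and $|u_p-u_{p'}|\le w$ is at most $Cw$. For different options this follows from independence and (a). For the same option, apply (a) to the smaller count and sum (2) over $r$. Taking $w=z^{-1}e^{-x/20}$ and summing over $x$ shows that the first claim in (c) fails for $\Xi=z$ with probability at most $C/z$.

In the second claim, $x_p\in[x,x+1)$ puts both due times within $x+3$ of $\log T$. For large $z$, (a) and (2) bound the failure probability by
$$\sum_{x\ge0}C(x+3)^2\exp(-ze^{x/20}/C).$$
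This tends to zero as $z\to\infty$, uniformly in $T$. ∎

**Lemma 3.** *For every $\alpha>0$ there is $\varepsilon>0$ such that, for large $T$, some pair $(k,i)$ has three onsets in $[\varepsilon T,T)$ with probability at least $1-\alpha$.*

**Proof of Lemma 3.** Fix $i\ne *$, a large constant $\Lambda$, and a time $t$ of order $T$. Suppose that nobody chooses $i$ during $(t,\Lambda t]$. Let $s+1\le t$ be the last step at which some agent $k$ chose $i$. Put $\nu=\nu_i^k(s)$, so that $\nu_i^k(t)=\nu+r$ with $1\le r\le K$.

By Lemma 1(b), w.h.p. this step exists, both counts are typical and of order $\log T$, and $s\ge(\nu-1)/K\ge t_0$. Then (1) gives $u_i^k(\nu)\le\log t+1$. Agent $k$ chooses $*$ at some step in $(\Lambda t/2,\Lambda t]$, so (1) also gives $u_i^k(\nu+r)\ge\log t+\log\Lambda-2$. By Lemma 2(b), our supposition has probability at most $C/\log\Lambda+o(1)$.

By Lemma 1(c), the interval $(t/2,t]$ contains a silent step w.h.p. Hence $(t/2,\Lambda t)$ contains an onset, except with probability $C/\log\Lambda+o(1)$. Place $2KN$ disjoint intervals of this form in $[\varepsilon T,T]$, where $\varepsilon=(2\Lambda)^{-2KN}$. Choose $\Lambda$ large and apply the pigeonhole principle. ∎

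## B Reconstruction

**Proof of Theorem 1.** W.h.p. $t_0+1\le\log T$. Then $*$ is not broadcast during $(\sqrt T,T]$. Every other option $i$ is broadcast in that interval. Otherwise, by Lemma 1(b), the last agent to choose $i$ would have at most $(1/2+o(1))\theta_i(T)$ observations of it at time $T$, contradicting the lower bound in the same lemma. So the listener identifies $*$.

By Lemma 3, it suffices to fix $\varepsilon>0$ and work on the event $t_1\ge\varepsilon T$. We drop the superscript $k$. After time $t_0$ the quantities $h$ and $b$ are constant, with $h\le t_0+1$ and $\nu_i(t)=B(t)+h$.

Let $t$ be one of the three onsets. Step $t$ is silent, so $Q_i(t-1)\le Q_*(t-1)$ and $Q_i(t)=Q_i(t-1)+O(1/t)$. Since $i$ is chosen next,
$$Q_*(t)\le Q_i(t)\le Q_*(t-1)+O(1/t).$$
Kolmogorov's maximal inequality gives $\sup_{\varepsilon T/2\le\nu\le2T}|m_*(\nu)-\mu_*|=O_P(T^{-1/2})$. Together with Lemma 1(c), this yields
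$$Q_i(t)=\mu_*+\sigma_*\sqrt{c\log t/t}+O_P(T^{-1/2}).\tag{3}$$
Multiplying by $\nu_i(t)\le C\log T$, we obtain
$$F_h(t)=(B(t)+h)\mu_*-b+O_P(\log T/\sqrt T).\tag{4}$$
The count $B$ increases by at least one between onsets. So both slopes computed with the true $h$ equal $\mu_*+O_P(\log T/\sqrt T)$.

It remains to exclude $h'=h+j$ with $j\ne0$. For $\nu+j\ge1$, put
$$\kappa_j(\nu)=\sqrt{\nu(\nu+j)}-\nu=\frac{j}{1+\sqrt{1+j/\nu}},\qquad Y_j(\nu)=\kappa_j(\nu)\,(\mu_*-m_i(\nu)).$$
Note that $1/3\le|\kappa_j(\nu)|\le|j|$. By (3), w.h.p.
$$F_{h+j}(t)-F_h(t)=Y_j(\nu_i(t))+O(T^{-0.4})$$
at all three onsets, uniformly over the trial values. Write $\nu_r=\nu_i(t_r)$. The difference of the two slopes for $h+j$ is then, up to $O(T^{-0.4})$,
$$Z=\frac{Y_j(\nu_2)-Y_j(\nu_1)}{\nu_2-\nu_1}-\frac{Y_j(\nu_3)-Y_j(\nu_2)}{\nu_3-\nu_2}.$$

For deterministic $k,i,j$ and $\nu_1<\nu_2<\nu_3\le C\log T$, the variable $Z$ is Gaussian. The coefficient of observation number $\nu_3$ has modulus at least $1/(3\nu_3^2)$. Hence $\mathbb P(|Z|\le T^{-0.3})\le CT^{-0.3}\log^2T$.

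A union bound over the $O(\log^4T)$ choices shows that w.h.p. every wrong trial value has slope difference at least $T^{-0.3}/2$ in modulus. Thus $\tilde h=h$ w.h.p., and (4) gives both error bounds. ∎

## C Exact Rate

**Proof of Theorem 2.** If $|\delta_T|\sqrt T/\log T\to\infty$, Theorem 1 and its uniformity in $\mu$ give a test whose two error probabilities vanish. Hence $d_T\to1$.

Now let $\delta=\delta_T=o(\log T/\sqrt T)$ and $\mu'=\mu+\delta\mathbf e_*$. Let $\omega\in\mathbb R^{K(N+T)}$ list the initial rewards and each agent's reward at each step. It determines all choices and broadcasts. Its density $p_\mu(\omega)$ is the product of the Gaussian densities of the corresponding options.

We construct a map $\Phi$ that changes only private rewards, w.h.p. preserves the transcript, and carries $p_\mu$ approximately to $p_{\mu'}$. Probabilities below are under $\mu$. We take $\Xi$ to be the maximum over agents of the variables in Lemma 2(c), and assume that $t_0,\Xi\le\log T$, which holds w.h.p.

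**Step 1: three events of high probability.** Put $\eta=T^{-0.1}$.

*(E1) For all $t<T$, all $k$ and all $i\ne j$, both $|Q_i^k(t)-Q_j^k(t)|$ and $|\widehat\mu_i^k(t)-\widehat\mu_j^k(t)|$ exceed $T^{-0.05}/(t+1)$.*

For each $t$, Lemma 1(c) and the bound on $t_0$ leave $O(\log^2T)$ possible pairs of counts. For fixed counts, each difference is Gaussian with variance at least $1/(C\log T)$, because one of the two options is suboptimal. The union bound over counts and times is $O(T^{-0.05}\log^4T)$.

*(E2) For $T^{0.4}<t<T$, each agent $k$ has at most one option $i\ne *$ with $Q_i^k(t)\ge Q_*^k(t)$.*

Suppose that $Q_i^k(t)\ge Q_*^k(t)$. There is a silent step $t'\in[t-C\log T,t]$. Let $s\in[t',t]$ be the first time at which some agent $l$ has $Q_i^l(s)\ge Q_*^l(s)$. Nobody chose $i$ at step $s$, and $Q_i^l(s-1)\le Q_*^l(s-1)$. Applying (1) at times $s-1$ and $s$ shows that a due time of option $i$ lies within $\eta$ of $\log t$.

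A failure of (E2) therefore requires two due times of different options in $[1,\log T+1]$, possibly of different agents, at distance at most $2\eta$. By independence and Lemma 2(a), this has probability $O(\eta\log T)$.

*(E3) Every $u_i^k(\nu)$ with $\sqrt{\log T}\le\nu\le\nu_i^k(T)$ is farther than $T^{-0.4}$ from $\eta\mathbb Z$.*

W.h.p. all these counts are typical and their due times lie in $[1,C\log T]$. Lemma 2(a) bounds the remaining failure probability by $O(T^{-0.3}\log T)$.

**Step 2: the map.** The *label* of $\omega$ consists of all choices and broadcast decisions, together with the rounded values $\bar u_p=\eta\lfloor u_p/\eta\rfloor$ of the due times in (E3). Due times are always computed with the fixed number $\mu_*$. There are countably many labels, and the shift below depends only on the label.

Fix an agent. Call one of its labelled pairs $p=(i,\nu)$ a *knot* if $0.3\log T\le\bar u_p\le\log T+1$. Let $\bar\nu_i$ be the count of the knot of option $i$ with the largest $\bar u_p$, and let $\bar\nu_i=0$ if there is none. For each knot, put
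$$a_p=\frac{\bar\nu_i-\nu}{\nu},\qquad w_p=\frac13\min\Big\{1,\ \min_{\text{knots }p'\ne p}|\bar u_p-\bar u_{p'}|\Big\}.$$
If some $w_p$ vanishes, set $\Phi(\omega)=\omega$. W.h.p. every knot has $\nu$ of order $\log T$ and $e^{-x_p/20}\ge T^{-0.035}$, which is much larger than $\Xi\eta$. Lemma 2(c) then gives
$$|a_p|\le C\min\Big\{1,\frac{\Xi e^{x_p/20}}{\log T}\Big\},\qquad w_p\ge\frac{e^{-x_p/20}}{4\Xi}\ge4\eta.\tag{5}$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported on $[-1,1]$ and equals one on $[-1/2,1/2]$. Define
$$A(y)=\sum_{\text{knots }p}a_p\,\psi\Big(\frac{y-\bar u_p}{w_p}\Big),\qquad g(t)=tA(\log t),\qquad\gamma_t=g(t)-g(t-1),$$
with $g(0)=0$. The summands of $A$ have disjoint supports. So $|A|\le C$, and $A=a_p$ within $2\eta$ of $\bar u_p$. Also $g(t)=0$ for $t\le T^{0.3}/2$. Since $g'=A+A'$ and $g''=(A'+A'')/t$, with $A$ and its derivatives evaluated at $\log t$, (5) gives
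$$|\gamma_t|\le\frac{C\,\Xi^3}{\log T}\Big(\frac Tt\Big)^{0.15},\qquad|\gamma_{t+1}-\gamma_t|\le\frac{C\,\Xi^3}{t\log T}\Big(\frac Tt\Big)^{0.15}\qquad(t\le T).\tag{6}$$

The map $\Phi$ makes two changes for each agent, using that agent's $\bar\nu_i$ and $\gamma_t$:

- It adds $\delta\bar\nu_i$ to the initial reward of each $i\ne *$.
- It adds $\delta(1+\gamma_t)$ to the reward at each step $t$ at which the agent chose $*$ without broadcasting.

**Step 3: the label is preserved w.h.p.** First hold all decisions fixed. For $i\ne *$, the estimate and index of $i$ at time $t$ move by $\delta\bar\nu_i/\nu_i(t)$.

For $t\le T^{0.3}/2$, those of $*$ move by at most $|\delta|$. For larger $t$, all but $O(\log T)$ of the first $t$ steps are private choices of $*$. By (6) and Lemma 1(c), the estimate and index of $*$ move by
$$\delta\,\frac{t+g(t)+O(T^{0.2})}{t+O(\log T)}=\delta\big(1+A(\log t)\big)+O(T^{-1/4}/t).\tag{7}$$
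In particular, every estimate and index moves by at most $T^{-0.49}$.

For $t\le T^{0.4}$, (E1) shows that no comparison changes. For $t>T^{0.4}$, option $*$ keeps the largest estimate by Lemma 1(a). To compare its index with that of $i\ne *$, let $p=(i,\nu_i(t))$.

- If $|\log t-u_p|>t^{-0.3}$, the two indices differ by at least $T^{-1/3}$, by (1). Their order is preserved.
- Otherwise $p$ is a knot and $|\log t-\bar u_p|\le2\eta$. The index of $i$ moves by $\delta(1+a_p)$. By (7), the index of $*$ moves by the same amount up to $O(T^{-1/4}/t)$. By (E1), their order is preserved.

By (E2), these comparisons determine the choice. Induction on $t$ shows that $\Phi(\omega)$ produces the same choices and broadcast decisions as $\omega$. No broadcast reward was altered, so the transcript is also the same. Each labelled due time moves by $O(|\delta|\log T)$, so (E3) shows that its rounded value is unchanged.

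**Step 4: the density is almost preserved.** On the event of Step 3, consider $\log\big(p_{\mu'}(\Phi(\omega))/p_\mu(\omega)\big)$. The initial rewards and the at most $Kt_0$ broadcast rewards of $*$ contribute $O_P(|\delta|\log T)=o_P(1)$.

For a fixed agent, let $\zeta_t$ be its reward minus $\mu_*$ if step $t$ is a private choice of $*$, and zero otherwise. Then $M_t=\sum_{s\le t}\zeta_s$ is a martingale with $\mathbb E|M_t|\le\sigma_*\sqrt t$. These steps contribute at most
$$\sigma_*^{-2}\Big(|\delta|\,\Big|\sum_{t\le T}\gamma_t\zeta_t\Big|+\delta^2\sum_{t\le T}\gamma_t^2\Big)$$
in modulus. By (6), $\sum_t\gamma_t^2=O_P(T/\log^2T)$. The weights $\gamma_t$ depend on the future, so we bound the linear term pathwise, using summation by parts:
$$\Big|\sum_{t\le T}\gamma_t\zeta_t\Big|\le\frac{C\,\Xi^3}{\log T}\Big(|M_T|+\sum_{t<T}\Big(\frac Tt\Big)^{0.15}\frac{|M_t|}{t}\Big)=O_P\Big(\frac{\sqrt T}{\log T}\Big).$$
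Since $\delta=o(\log T/\sqrt T)$, the log density ratio is $o_P(1)$.

**Step 5: conclusion.** Fix $\varepsilon>0$. Let $\mathcal G$ be the set of $\omega$ on which $\Phi$ preserves the label and the log density ratio is at least $-\varepsilon$. We have shown that $\mathbb P_\mu(\mathcal G)\to1$.

On $\mathcal G$, the map $\Phi$ is a translation on each label class, and different classes have disjoint images. It is therefore injective and preserves Lebesgue measure. For any measurable set $\mathcal H$ of transcripts,
$$\mathbb P_{\mu'}(H_T\in\mathcal H)\ge\int_{\mathcal G\cap\{H_T\in\mathcal H\}}p_{\mu'}(\Phi(\omega))\,d\omega\ge\mathbb P_\mu(H_T\in\mathcal H)-\varepsilon-\mathbb P_\mu(\mathcal G^c).$$
Hence $d_T(\mu,\mu')\to0$.

Finally, let $\mu'=\mu+\delta\mathbf e_i$ with $i\ne *$, and take $\Phi$ to be the identity. W.h.p. the group draws at most $C\log T$ rewards of $i$. By the maximal inequality, the log density ratio is $O_P(|\delta|\sqrt{\log T}+\delta^2\log T)$. Step 5 gives the last claim. ∎

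## D Limiting the Leak

**Proof of Theorem 3.** Let $q_t$ be the smallest integer power of two that is at least
$$\max\Big\{(t+1)^{-0.1},\ 2\sup_{s\ge t}|\delta_s|^{1/2}\Big\}.$$

*(a)* We follow the usual UCB argument (Auer et al., 2002), which applies with or without rounding. Fix $0<\varepsilon<\Delta_i/3$. Once $q_t\le\varepsilon$, choosing $i$ at step $t+1\le T$ requires one of
$$Q_*^k(t)<\mu_*-\varepsilon,\qquad\widehat\mu_i^k(t)>\mu_i+\varepsilon,\qquad\nu_i^k(t)\le\frac{c\sigma_i^2\log T}{(\Delta_i-3\varepsilon)^2}.$$
The first event has probability at most $t^{-c/2}\sum_\nu e^{-\nu\varepsilon^2/(2\sigma_*^2)}$, which is summable in $t$. The second accounts for at most $(\Gamma/\varepsilon)^{5/2}$ choices of $i$. Thus
$$n_i^k(T)\le c\sigma_i^2\log T/(\Delta_i-3\varepsilon)^2+V_\varepsilon,\tag{8}$$
where $V_\varepsilon$ is integrable and does not depend on $T$. This proves the bound on $\mathbb E\,n_i^k(T)$.

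Suppose that agent $k$ broadcasts $*$. Almost surely some option $j$ then has a strictly larger estimate, so $\min(\nu_*^k,\nu_j^k)\le(2\Gamma/\Delta_j)^{5/2}$. The tie rule implies $Q_*^k>Q_j^k$, and hence $\nu_*^k\le(\sigma_*/\sigma_j)^2\nu_j^k$. So $\nu_*^k\le C\Gamma^{5/2}$ at every such broadcast, and their expected number is finite. Together with (8), this gives $\mathbb E\,L(T)=O(\log T)$.

On the complete graph, every $\nu_i^l(T)$ differs from $\sum_kn_i^k(T)$ by at most $Kt_0+1$. Applying Lemma 1(b) to the last agent that chose $i$ gives the almost sure limit. Convergence in mean follows from (8) by dominated convergence.

*(b)* By the Borel–Cantelli lemma, almost every $\mu_*$ satisfies $\operatorname{dist}(\mu_*,2^{-j}\mathbb Z)\ge4^{-j}$ for all large $j$. Fix such a $\mu_*$ and a large time $t_1$, and put $\mu'=\mu+\delta_T\mathbf e_*$. Under either $\mu$ or $\mu'$, on the event $t_0\le t_1$, Lemma 1(c) gives
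$$|Q_*^k(t)-\mu_*|\le|\delta_T|+t^{-1/3}<q_t^2\le\operatorname{dist}(\mu_*,q_t\mathbb Z)\qquad(t_1\le t\le T).$$
So the rounded index of $*$ equals the rounding of $\mu_*$ under both mean vectors. Option $*$ also has the largest estimate. Later decisions and broadcasts are therefore the same function of the data up to step $t_1$ and the later suboptimal rewards.

The laws of the data up to step $t_1$ have Kullback–Leibler divergence at most $K(t_1+1)\delta_T^2/(2\sigma_*^2)$, which tends to zero. Couple these data so that they agree w.h.p., and use identical suboptimal rewards afterwards. Then
$$d_T(\mu,\mu')\le o(1)+\mathbb P_\mu(t_0>t_1)+\mathbb P_{\mu'}(t_0>t_1).$$
Let $T\to\infty$ and then $t_1\to\infty$. ∎
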